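# Nonlinear ICA with the invariance principle: depth, not dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear independent component analysis (ICA) is ill-posed from one distribution, and the standard remedy uses a number of environments that grows with the number of sources. Montagna and Locatello recently showed that, under a faithfulness assumption, two auxiliary environments suffice when the mixing function is triangular. We determine what happens for compositions of triangular maps, that is, for autoregressive and coupling flows with arbitrary smooth layers. Under a generic condition on each source separately, *every* flow of depth $L$ is identifiable from $2L$ auxiliary environments, in any dimension $d$. This number is optimal whenever $2L\le d$. With one more environment, the sources that shift are recovered even if the others do not shift and the sources are dependent. At depth one, causal graphs and counterfactuals are identified without faithfulness, and we obtain the exact equivalence class under partial shifts.

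## 1 Introduction

Nonlinear ICA asks to recover independent sources $\mathbf S$ from a mixture $\mathbf X=\mathbf f(\mathbf S)$ in $\mathbb R^d$. One distribution is not enough, because many inequivalent maps turn it into independent variables (Hyvärinen and Pajunen, 1999).

A successful remedy is to observe several *environments*, in which the sources change while $\mathbf f$ stays fixed (Hyvärinen and Morioka, 2016; Khemakhem et al., 2020a). Its cost grows with the dimension: the general theorem of Hyvärinen et al. (2019) uses $2d+1$ environments. Montagna and Locatello (2026) found an exception. If $\mathbf f$ comes from an acyclic structural causal model (SCM), so that it is triangular, three environments suffice for any $d$, provided that the ratios of score differences obey a faithfulness assumption.

Their result leaves open whether triangularity is an isolated case. Representation learning typically uses stacks of triangular maps, with permutations or linear maps in between (Dinh et al., 2017; Kingma and Dhariwal, 2018; Papamakarios et al., 2021). After two layers the Jacobian can be dense, and there is no causal order to exploit.

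We show that the number of environments is governed by the number of layers. Each layer costs exactly two auxiliary environments, and the dimension plays no role. The guarantee has the form familiar from linear ICA (Comon, 1994): it places a condition on the sources and then holds for all mixing functions in the class.

### 1.1 Summary of contributions

> **Theorem 1 (Informal version of identifiability).** If each source is sufficiently variable, $2L$ auxiliary environments identify every flow of depth $L$.

> **Theorem 2 (Informal version of optimality).** If $2L\le d$, then $2L-1$ auxiliary environments do not.

> **Theorem 3 (Informal version for a fixed mixing function).** If the source distributions are randomly perturbed after the flow is fixed, the optimal number is $L$.

> **Theorem 4 (Informal version for partial shifts).** With $2L+1$ auxiliary environments, the shifting sources are identified, whatever the joint distribution of the sources in the base environment.

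> **Corollary 1 (Informal version for causal models).** Two auxiliary environments identify the graph and counterfactuals of every acyclic invertible SCM. If only some sources shift, three auxiliary environments reveal exactly the parents of those nodes, in addition to what the base distribution reveals.

The second part of the corollary answers, with three auxiliary environments, the question on partial shifts left open by Montagna and Locatello.

## 2 Preliminaries

All maps are $C^\infty$, and all densities are $C^\infty$ and strictly positive. A diffeomorphism $\mathbf g$ of $\mathbb R^d$ is *triangular* if $g_j$ depends only on the first $j$ coordinates, for every $j$.

**Flows.** The class $\mathcal F_L$ of *flows of depth at most $L$* consists of the maps

$$
\mathbf f=A_L\circ\mathbf g_L\circ A_{L-1}\circ\cdots\circ A_1\circ\mathbf g_1\circ A_0, \tag{1}
$$

where the $\mathbf g_l$ are triangular and the $A_l$ are invertible affine maps. All factors are unknown, and the $\mathbf g_l$ are nonparametric. The class is closed under inversion. Composing an element of $\mathcal F_L$ with one of $\mathcal F_{L'}$ gives an element of $\mathcal F_{L+L'}$.

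**Causal models.** An *acyclic invertible SCM* has independent sources and equations

$$
X_i:=F_i(\mathbf X_{\mathrm{PA}_i},S_i),\qquad i=1,\dots,d,
$$

whose graph is acyclic. Each map $s\mapsto F_i(\mathbf x,s)$ is a diffeomorphism of $\mathbb R$, and $F_i$ depends on each listed parent. The mixing function is triangular after a permutation, so it belongs to $\mathcal F_1$.

### 2.1 Base and auxiliary environments

We observe the distributions of

$$
\mathbf X^e=\mathbf f(\mathbf S^e),\qquad p^e(\mathbf s)=\prod_{i=1}^d p_i^e(s_i),\qquad e=0,\dots,k. \tag{2}
$$

Environment $0$ is the *base* environment and the other $k$ are *auxiliary*. The invariance principle is the requirement that $\mathbf f$ does not depend on $e$.

A diffeomorphism is *trivial* if it is a permutation followed by an elementwise map.

**Definition 1.** The model (2) is *identifiable in $\mathcal F_L$* if $\mathbf h:=\hat{\mathbf f}^{-1}\circ\mathbf f$ is trivial for every model $(\hat{\mathbf f},\hat p^0,\dots,\hat p^k)$ of the form (2) that has $\hat{\mathbf f}\in\mathcal F_L$ and generates the same distributions.

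The competing model may use other variable orders and other affine maps. It need not satisfy any variability assumption.

> **Problem definition.** Find the least $k$ for which a generic condition on the sources makes every $\mathbf f\in\mathcal F_L$ identifiable.

## 3 Theory of identifiability of deep triangular models

### 3.1 Source recovery from multiple environments

Call functions $u_0,\dots,u_k$ on $\mathbb R$ *differentially independent* if no nonzero integer polynomial in the $u_e$ and finitely many of their derivatives vanishes on a nonempty open interval.

**Assumption 1 (Bounded depth).** $\mathbf f\in\mathcal F_L$.

**Assumption 2 (Sufficient variability).** For each source $i$, the scores $(\log p_i^0)',\dots,(\log p_i^k)'$ are differentially independent.

**Comparison with assumptions in the literature.** Assumption 1 with $L=1$ covers acyclic invertible SCMs, even when they are observed through an unknown invertible linear map.

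Assumption 2 concerns one source at a time and involves neither $\mathbf f$ nor $d$. All sources may have the same distribution and change in the same way. The assumption plays the role of non-Gaussianity, since a Gaussian score is one that solves $u''=0$. Some such exclusion is unavoidable: two sources with equal centered Gaussian laws in each environment can be rotated.

Assumption 2 holds almost surely after an arbitrarily small random perturbation of any source distributions (Proposition 2). The environments can even be pure mean shifts of one perturbed density. As stated, the assumption excludes the usual parametric families. However, for given $d$ and $L$ only a single differential equation has to be avoided, and almost all Gaussian mixtures with enough components avoid it (Proposition 3).

At $L=1$, our assumptions and those of Montagna and Locatello are not nested. Theirs admit Gaussian sources but restrict the mechanisms through faithfulness. Ours leave the mechanisms free.

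The following example gives the intuition. It is not used in the proof.

**Example 1.** If two models generate the same data, the change of variables formula gives

$$
\sum_{m=1}^d\log p_m^e(s_m)=\sum_{a=1}^d\log\hat p_a^e(h_a(\mathbf s))+\log|\det J_{\mathbf h}(\mathbf s)|,\qquad e=0,\dots,k. \tag{3}
$$

Let the two models be SCMs with complete graphs and opposite orders, $1,\dots,d$ and $d,\dots,1$. Imagine adding a small, rapidly oscillating term $\delta^e(s_d)$ to $\log p_d^e$, and trying to maintain (3).

Something on the right must then oscillate with $s_d$. The densities $\hat p_a^e$ cannot, unless $s_d$ is already one of the competing sources. A coordinate of a triangular layer can do so only if its inputs determine $s_d$. In $\mathbf f$, this leaves the coordinate that produces $x_d$. In $\hat{\mathbf f}^{-1}$, it leaves the coordinate that reads $x_1$. Two scalar responses must therefore match $k+1$ unrelated perturbations, which should be impossible for $k\ge2$.

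In a general flow, a source may be determined early in a layer, so that many coordinates can respond. The main idea is to choose carefully which source to perturb. Let $r_l(m)$ be the number of leading coordinates of layer $l$ needed to compute $s_m$, and perturb source $i$.

- If $r_l(m)<r_l(i)$, the formula for $s_m$ after layer $l$ cannot contain an oscillation in $s_i$, whatever the earlier layers did.
- If $r_l(m)=r_l(i)$, layer $l$ can add such an oscillation through only one coordinate.

Among the sources that the competing model fails to recover, we take the one with lexicographically largest positions, read from the last layer backwards. For this source, each layer contributes at most one scalar response.

**Theorem 1 (Formal version).** *Let Assumption 2 hold with $k=M\ge0$ auxiliary environments. If $\mathbf h\in\mathcal F_M$ maps each of $p^0,\dots,p^M$ to a product density, then $\mathbf h$ is trivial.*

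*Consequently, under Assumptions 1 and 2 with $k=L+\hat L$, the model is identifiable in $\mathcal F_{\hat L}$. In particular, $k=2L$ gives identifiability in $\mathcal F_L$.*

The proof is in Appendices C.1 and C.2.

**Discussion.** A flow with ten layers is identified from 21 datasets, whether it mixes a hundred sources or a million. At the population level, any flow of that depth which makes the coordinates independent in every environment has found the true sources. The true depth need not be known, because an upper bound suffices.

### 3.2 The number of environments is optimal

**Theorem 2 (Formal version).** *Let $2\le M\le d$ and $k=M-1$. Suppose that $p_i^1/p_i^0$ has a strict local maximum for each of $M$ sources. Then some nontrivial $\mathbf h\in\mathcal F_M$ preserves all of $p^0,\dots,p^k$.*

*In particular, if $M=2L$, some $\mathbf f\in\mathcal F_L$ is not identifiable in $\mathcal F_L$. For $L=1$, two SCMs with different graphs generate the same data.*

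The proof is in Appendix C.3. A nondegenerate local maximum survives small smooth perturbations, so the hypothesis is compatible with Assumption 2. No other generic condition on the sources can lower the number $2L$.

In Theorem 2 the mixing function is adapted to the sources. If it is fixed first, half as many auxiliary environments suffice. To state this, let $\varepsilon>0$ and put

$$
Z(s)=\varepsilon\, e^{-s^2}\sum_{n\ge0}\xi_n\frac{s^n}{n!},\qquad \xi_n\ \text{independent and uniform on }[-1,1].
$$

Say that a source is *randomly perturbed* if its densities arise in one of two ways.

1. $p_i^e\propto q^e\exp Z^e$, for arbitrary densities $q^e$ and independent copies $Z^e$ of $Z$.
2. $p_i^e(s)=\sigma_e^{-1}p((s-\mu_e)/\sigma_e)$ with $p\propto q\exp Z$, for an arbitrary density $q$ and fixed distinct pairs $(\mu_e,\sigma_e)$ with $\sigma_e>0$.

**Theorem 3 (Formal version).** *Fix any diffeomorphism $\mathbf f$. Let $k=L$, and let every source be randomly perturbed. Then, with probability one, the model is identifiable in $\mathcal F_L$. For $2\le L\le d$, this statement is false with $k=L-1$.*

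The proof is in Appendix C.4.

### 3.3 Partial shifts, causal graphs and counterfactual inference

One more environment lets us discard the Jacobian term in (3) by taking density ratios. The base density can then be arbitrary. Consider models in which

$$
p^e(\mathbf s)=p^0(\mathbf s)\exp\sum_{i\in J}\gamma_i^e(s_i),\qquad e=1,\dots,k, \tag{4}
$$

where $J\subseteq\{1,\dots,d\}$ is unknown and $p^0$ need not be a product.

**Theorem 4 (Formal version).** *Let $\mathbf f\in\mathcal F_L$, and let (4) hold with $k=2L+1$. Suppose that $(\gamma_i^1)',\dots,(\gamma_i^k)'$ are differentially independent for each $i\in J$. Let $\hat{\mathbf f}\in\mathcal F_L$ generate the same distributions from sources of the form (4), with any set $\hat J$. Then, for every $i\in J$, some component of $\hat{\mathbf f}^{-1}\circ\mathbf f$ is an invertible function of $s_i$ alone.*

**Corollary 1 (Formal version).** *Consider an acyclic invertible SCM, and competing models of the same kind.*

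*(a) Under Assumption 2 with $k=2$, the graph and all counterfactuals are identified.*

*(b) Let $k=3$. Suppose that the sources in $J$ satisfy the condition of Assumption 2 and the other sources do not shift. A graph is compatible with all four distributions if and only if it is compatible with the base distribution and gives every $j\in J$ its true parents. The mechanisms $F_j$, $j\in J$, are identified up to reparametrization of their sources.*

Here a graph is *compatible* with some distributions if an acyclic invertible SCM with that graph generates them. Both results are proved in Appendix C.5.

**Discussion and summary of the theory.** Acyclicity helps because it makes the mixing function one layer deep. Two competing causal models then differ by a map of depth two, and three environments rule such a map out. The same count applies at every depth, including to models that have no causal order.

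## 4 Conclusion

A nontrivial flow of depth $M$ can preserve independence in $M$ sufficiently variable environments, when $2\le M\le d$, but never in $M+1$. This gives the exact number of environments for nonlinear ICA with flows whose depth is at most half the dimension. It also removes faithfulness from causal discovery with two auxiliary environments. Estimators with finite-sample guarantees at this number of environments remain to be found.

## A Limitations

The results concern exact population distributions and smooth models. We give no sample complexity, algorithm or experiments. The differential equation of Proposition 3 is not explicit, and its order may grow with $d$ and $L$. Gaussian sources are not covered. We do not claim that $2L$ is optimal when $2L>d$, nor that the extra environment in Theorem 4 is necessary.

## B Related works

**Causal discovery with multiple environments.** Monti et al. (2019) apply nonlinear ICA to causal discovery. Montagna (2026) obtains a constant number of environments for Gaussian sources. Montagna and Locatello (2026), the closest work, allow general sources under faithfulness. Both treat a single triangular layer. The step from identified sources to counterfactuals appears there and in Nasr-Esfahany et al. (2023). Hoyer et al. (2008) describe non-identifiable additive noise models by a differential equation, as Proposition 3 does for flows.

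**Independent component analysis.** Sorrenson et al. (2020) use flows as estimators, with a guarantee that needs a number of environments linear in $d$. Other results restrict the geometry or sparsity of the Jacobian (Buchholz et al., 2022; Zheng et al., 2022). Lee et al. (2026) use logarithmically many environments for linear causal representations. The dependent base density in (4) follows Khemakhem et al. (2020b). Planar maps that preserve independence are studied by Sasada and Uozumi (2022) and, through web geometry, by Gyotoku (2026).

**Proof techniques.** Lemma 1 is a form of Abel's elimination method (see Pereira and Pirio, 2015). Linearizing by a field derivation is standard in transcendence theory (Ax, 1971). The use of differential transcendence to rule out representations by superpositions goes back to Hilbert and Ostrowski (1920). The lower bound combines measure-preserving ambiguities (Hyvärinen and Pajunen, 1999), the vector field of Nambu (1973), and factorization into maps that change one coordinate (Rudin, 1976, Theorem 10.7). The new step is the lexicographic argument, which limits each layer to one scalar response.

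## C Proof of theoretical results

### C.1 A statement about Taylor series

Let $\mathbb F$ be a field of characteristic zero, let $\mathcal O=\mathbb F[[s_1,\dots,s_d]]$, and let $\mathcal K$ be the fraction field of $\mathcal O$.

A *chart* is a tuple $\mathbf z\in\mathcal O^d$ with zero constant term and invertible linear part. Every element of $\mathcal O$ is uniquely a power series in $\mathbf z$, and the operators $\partial/\partial z_j$ are commuting derivations of $\mathcal K$. A passage from a chart $\mathbf y$ to a chart $\mathbf y'$ is

- a *linear step* if $\mathbf y'=A\mathbf y$ with $A\in\mathrm{GL}_d(\mathbb F)$;
- a *triangular step* if $\mathbb F[[y_1,\dots,y_j]]=\mathbb F[[y'_1,\dots,y'_j]]$ for every $j$.

**Proposition 1.** *Let $\mathbb F_0\subseteq\mathbb F$ be a subfield, and let $\mathbf z^0$ be a chart with coefficients in $\mathbb F_0$. Let $\mathbf h$ be obtained from $\mathbf z^0$ by $M$ triangular steps and finitely many linear steps. Suppose that*

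$$
\sum_{m\in J}\ell_m^e(s_m)=\sum_{a=1}^d\hat\ell_a^e(h_a)+\theta\log\frac{\det J_{\mathbf h}}{\det J_{\mathbf h}(0)},\qquad e=0,\dots,M, \tag{5}
$$

*where the $\ell_m^e$ and $\hat\ell_a^e$ are univariate series without constant term. Assume either that $\theta=0$, or that $\theta=1$ and $J=\{1,\dots,d\}$.*

*Suppose that, for each $m\in J$ separately, the coefficients of positive degree of $\ell_m^0,\dots,\ell_m^M$ are algebraically independent over $\mathbb F_0$. Then, for each $m\in J$, there is $a$ with $s_m\in\mathbb F[[h_a]]$.*

We first make precise which terms cannot follow an oscillation in one source. Fix $i$ and write $t=s_i$. A *direction* is an operator $w=\partial/\partial z_j$, for some chart $\mathbf z$, such that $w(t)\ne0$.

A family $(a_\delta)$ of elements of $\mathcal K$, indexed by any set, is *negligible* if

$$
a_\delta=\sum_{n=1}^N c_n\psi_{n,\delta},\qquad w_n(\psi_{n,\delta})=0, \tag{6}
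$$

where $N$, the coefficients $c_n\in\mathcal K$ and the directions $w_n$ do not depend on $\delta$. We write $a\equiv b$ when $a-b$ is negligible.

Any family with values in $\mathbb F$ is negligible. Negligibility is preserved by sums, by multiplication by a fixed element of $\mathcal K$, and by restriction of the index set. It is also preserved by any fixed vector field $v$ with coefficients in $\mathcal K$. Indeed, if $w=\partial/\partial z_j$ kills $\psi$, then

$$
v(c\psi)=v(c)\,\psi+\sum_{j'}c\,v(z_{j'})\,\frac{\partial\psi}{\partial z_{j'}}, \tag{7}
$$

and the same $w$ kills each $\partial\psi/\partial z_{j'}$.

**Lemma 1.** *The family $(\eta(t))_{\eta\in t\mathbb F[t]}$ is not negligible.*

*Proof.* Otherwise there is an identity, valid for all $\eta$, of the form

$$
\sum_{r=0}^{\rho}b_r\,\eta^{(r)}(t)=\sum_{n=1}^N c_n\psi_{n,\eta},\qquad b_r\in\mathcal K,\quad b_\rho\ne0,
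$$

with right side as in (6). Discard the terms with $c_n=0$. Divide by $c_1$ and apply $w_1$.

The left side keeps its form. Its order becomes $\rho+1$, with leading coefficient $b_\rho w_1(t)/c_1\ne0$.

On the right, the first term disappears. Every other term with direction $w_1$ becomes the single term $w_1(c_n/c_1)\psi_{n,\eta}$. By (7), a term with a different direction becomes a finite sum of terms with that same direction.

Repeating this operation removes all terms with direction $w_1$ and introduces no new direction. We treat the remaining directions in turn. At the end, $\sum_r b_r\eta^{(r)}(t)=0$ for all $\eta$, with some $b_r\ne0$. Taking $\eta=t^n$ gives

$$
\sum_r b_r\,t^{-r}\,n(n-1)\cdots(n-r+1)=0\qquad\text{for all }n\ge1.
$$

A nonzero polynomial over $\mathcal K$ would then have infinitely many roots. ∎

*Proof of Proposition 1.* Call $m\in J$ *recovered* if $s_m\in\mathbb F[[h_a]]$ for some $a$. Suppose that some index is not recovered.

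**Step 1: choice of the source.** If the $l$-th triangular step goes from $\mathbf y$ to $\mathbf y'$, put

$$
R_{l,j}=\mathbb F[[y_1,\dots,y_j]]=\mathbb F[[y'_1,\dots,y'_j]],\qquad r_l(m)=\min\{j:s_m\in R_{l,j}\}.
$$

Among the unrecovered indices in $J$, choose $i$ for which $(r_M(i),r_{M-1}(i),\dots,r_1(i))$ is lexicographically largest. Put $t=s_i$. The following families are negligible.

- **(N1)** Families in $R_{l,j}$, for $j<r_l(i)$. They are killed by $\partial/\partial y_{r_l(i)}$, which is a direction by the minimality of $r_l(i)$.
- **(N2)** Families in $\mathbb F[[h_a]]$, for any $a$. Since $i$ is not recovered, $\partial t/\partial h_b\ne0$ for some $b\ne a$.
- **(N3)** Families in $\mathbb F[[s_m]]$, for $m\ne i$. They are killed by $\partial/\partial s_i$.

**Step 2: perturbing the source.** Let $\delta=(\delta^0,\dots,\delta^M)\in(t\mathbb F[t])^{M+1}$. In characteristic zero, any assignment of values on a transcendence basis of $\mathbb F/\mathbb F_0$ extends to a derivation of $\mathbb F$ that vanishes on $\mathbb F_0$ (Lang, 2002, Chapter VIII, §5). By algebraic independence, we can choose such a derivation $D=D_\delta$ with

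$$
D\ell_i^e=\delta^e,\qquad e=0,\dots,M,
$$

where $D$ acts on series coefficient by coefficient. We need no control over $D$ on the other coefficients. From now on, every expression involving $D$ is a family indexed by $\delta$.

On $\mathcal O$, the map $D$ is a derivation that commutes with each $\partial/\partial s_m$, and $Ds_m=0$. For a chart $\mathbf z$, define the vector field

$$
U_{\mathbf z}=\sum_j (Dz_j)\,\frac{\partial}{\partial z_j}.
$$

The Leibniz rule gives, for every series $\psi$,

$$
D\big(\psi(\mathbf z)\big)=(D\psi)(\mathbf z)+U_{\mathbf z}\big(\psi(\mathbf z)\big). \tag{8}
$$

In particular,

$$
s_m=\psi(\mathbf z)\quad\Longrightarrow\quad U_{\mathbf z}(s_m)=-(D\psi)(\mathbf z). \tag{9}
$$

The series $D\psi$ involves only variables that occur in $\psi$. Also $U_{\mathbf z^0}=0$, because $D$ vanishes on $\mathbb F_0$.

**Step 3: the effect of one step.** For a linear step $\mathbf y'=A\mathbf y$, we have $(U_{\mathbf y'}-U_{\mathbf y})(\mathbf y')=(DA)\mathbf y$. Hence

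$$
U_{\mathbf y'}(s_m)-U_{\mathbf y}(s_m)=\sum_{a,b}(DA_{ab})\,y_b\,\frac{\partial s_m}{\partial y'_a}\equiv0, \tag{10}
$$

since only the constants $DA_{ab}$ depend on $\delta$.

Now consider the $l$-th triangular step, from $\mathbf y$ to $\mathbf y'$. By (9), $U_{\mathbf y'}(s_m)\in R_{l,r_l(m)}$. Therefore (N1) gives

$$
U_{\mathbf y'}(s_m)\equiv0\qquad\text{if }r_l(m)<r_l(i). \tag{11}
$$

Write $y_j=\psi_j(y'_1,\dots,y'_j)$. By (8),

$$
\varphi_{l,j}:=(U_{\mathbf y'}-U_{\mathbf y})(y_j)=-(D\psi_j)(y'_1,\dots,y'_j)\in R_{l,j}.
$$

By the chain rule,

$$
(U_{\mathbf y'}-U_{\mathbf y})(s_m)=\sum_{j\le r_l(m)}\varphi_{l,j}\,\frac{\partial s_m}{\partial y_j}.
$$

The terms with $j<r_l(i)$ are negligible by (N1). With $\varphi_l:=\varphi_{l,r_l(i)}$, which does not depend on $m$, we obtain

$$
U_{\mathbf y'}(s_m)\equiv U_{\mathbf y}(s_m)+\varphi_l\,\frac{\partial s_m}{\partial y_{r_l(i)}}\qquad\text{if }r_l(m)=r_l(i). \tag{12}
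$$

**Step 4: one scalar for each layer.** Put $U=U_{\mathbf h}$. We claim that there are $b_{ml}\in\mathcal K$, independent of $\delta$, such that

$$
U(s_m)\equiv\sum_{l=1}^M b_{ml}\,\varphi_l\qquad\text{for all }m\in J. \tag{13}
$$

If $m$ is recovered, then $U(s_m)\equiv0$ by (9) and (N2).

If $m$ is not recovered, the choice of $i$ leaves two cases.

- We have $r_l(m)=r_l(i)$ for all $l$. Start from $U_{\mathbf z^0}=0$ and apply (10) and (12) at every step.
- At the last $l$ where they differ, $r_l(m)<r_l(i)$. Apply (11) at that step, and (10) and (12) at all later steps.

Both cases give (13).

**Step 5: there are too many environments.** Since $D\mathbf h=J_{\mathbf h}U$, Jacobi's formula gives

$$
\frac{D\det J_{\mathbf h}}{\det J_{\mathbf h}}=\frac{U(\det J_{\mathbf h})}{\det J_{\mathbf h}}+\operatorname{div}U,\qquad \operatorname{div}U=\sum_{m=1}^d\frac{\partial\,U(s_m)}{\partial s_m}.
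$$

Let $\ell^e$ be the common value of the two sides of (5). Apply $D$ to (5) and use (8). Up to an element of $\mathbb F$,

$$
\sum_{m\in J}(D\ell_m^e)(s_m)=\sum_a(D\hat\ell_a^e)(h_a)+U(\ell^e)+\theta\operatorname{div}U.
$$

By (N2), (N3) and (13), this becomes

$$
\delta^e(t)\equiv\sum_{l=1}^M B_{el}\,\varphi_l+\theta\operatorname{div}U,\qquad e=0,\dots,M, \tag{14}
$$

where $B_{el}=\sum_{m\in J}(\ell_m^e)'(s_m)\,b_{ml}$ does not depend on $\delta$.

Suppose that $\theta=0$. The matrix $B$ has $M+1$ rows and $M$ columns, so it has a nonzero left null vector $c$ over $\mathcal K$. Then $\sum_e c_e\delta^e(t)\equiv0$. Choose $e$ with $c_e\ne0$, and restrict to those $\delta$ whose other components vanish. This contradicts Lemma 1.

Suppose that $\theta=1$. Subtracting the equation for $e=0$ gives

$$
\delta^e(t)-\delta^0(t)\equiv\sum_{l=1}^M(B_{el}-B_{0l})\,\varphi_l,\qquad e=1,\dots,M.
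$$

If this $M\times M$ matrix is singular, a left null vector contradicts Lemma 1 as before.

If it is invertible, or if $M=0$, restrict to $\delta^0=\dots=\delta^M$. Then every $\varphi_l\equiv0$. Since $J$ contains all indices, (13) gives $U(s_m)\equiv0$ for every $m$, and hence $\operatorname{div}U\equiv0$. Now (14) gives $\delta^0(t)\equiv0$, which again contradicts Lemma 1. ∎

### C.2 Proof of Theorem 1

**Lemma 2.** *Let $\mathbf h$ be a diffeomorphism of $\mathbb R^d$, and fix $m$. Suppose that at each point of a dense set, some gradient $\nabla h_a$ is parallel to the $m$-th coordinate vector. Then $h_a(\mathbf s)=\psi(s_m)$ on $\mathbb R^d$, for one index $a$ and a diffeomorphism $\psi$ of $\mathbb R$.*

*Proof.* Let $Z_a$ be the set where $\nabla h_a$ is parallel to that vector. The sets $Z_a$ are closed. They are disjoint because $J_{\mathbf h}$ is invertible. Their union is closed and dense, so it is $\mathbb R^d$. By connectedness, one $Z_a$ is all of $\mathbb R^d$. Thus $h_a=\psi(s_m)$, where $\psi$ is onto and $\psi'$ never vanishes. ∎

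*Proof of Theorem 1.* Fix a source $m$. By Assumption 2, each nonzero integer polynomial in the derivatives $(\log p_m^e)^{(n)}$, $n\ge1$, vanishes on a closed nowhere dense set. There are countably many such polynomials. By Baire's theorem, there is a dense set $G_m\subseteq\mathbb R$ at whose points all these derivatives are algebraically independent over $\mathbb Q$.

Take $\mathbf s^\circ\in G_1\times\dots\times G_d$, and factor $\mathbf h$ as in (1). Translate coordinates so that $\mathbf s^\circ$ and its successive images are the origin, and pass to Taylor series. The affine factors become linear steps. The triangular factors become triangular steps, since their inverses are also triangular.

After removing constant terms, (3) becomes (5) with $\theta=1$. Apply Proposition 1 with $\mathbb F=\mathbb R$, $\mathbb F_0=\mathbb Q$ and $\mathbf z^0=\mathbf s$. Each $s_m$ is a series in one $h_a$. Comparing linear terms shows that $\nabla h_a(\mathbf s^\circ)$ is parallel to the $m$-th coordinate vector.

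The points $\mathbf s^\circ$ are dense, so Lemma 2 applies to every $m$. Distinct $m$ give distinct $a$, and $\mathbf h$ is trivial.

For the second statement, $\hat{\mathbf f}^{-1}\circ\mathbf f$ belongs to $\mathcal F_{L+\hat L}$ and maps each $p^e$ to $\hat p^e$. ∎

### C.3 Proof of Theorem 2

We work on the $M$ sources in the hypothesis and let $\mathbf h$ fix the others. So assume $d=M$. Put $H_e=\log(p^e/p^0)$ and $H=(H_1,\dots,H_{M-1})$.

**An invariant vector field.** We construct a nonzero, compactly supported field $V$ with

$$
\operatorname{div}(p^0V)=0,\qquad V(H_e)=0\quad\text{for all }e. \tag{15}
$$

The function $H_1$ is a sum of univariate functions with strict local maxima. It therefore has a strict local maximum at some point $\mathbf a$. Choose a closed box $Q$ around $\mathbf a$ and a number $c$ with $\max_{\partial Q}H_1<c<H_1(\mathbf a)$. The set $\Omega=\{\mathbf s\in Q:H_1(\mathbf s)>c\}$ is open and nonempty.

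Suppose first that $J_H$ has rank $M-1$ somewhere in $\Omega$. Let $W$ be the generalized cross product of $\nabla H_1,\dots,\nabla H_{M-1}$. It is orthogonal to these gradients and is nonzero wherever they are independent. It has zero divergence, because $dH_1\wedge\dots\wedge dH_{M-1}$ is closed. Take a smooth function $\chi$ that vanishes on $(-\infty,c]$ and is positive elsewhere. Then $V=\chi(H_1)W/p^0$ on $Q$, extended by zero, satisfies (15).

Otherwise, $J_H$ has constant rank at most $M-2$ on some open subset of $\Omega$. By the constant rank theorem, there are local coordinates $\mathbf u$ in which $H$ does not depend on $u_{M-1}$ or $u_M$. Let $\tilde p$ be the base density in these coordinates, and let $\beta$ be a nonzero bump function supported in the coordinate patch. Then

$$
V=\frac1{\tilde p}\left(\frac{\partial\beta}{\partial u_M}\frac{\partial}{\partial u_{M-1}}-\frac{\partial\beta}{\partial u_{M-1}}\frac{\partial}{\partial u_M}\right)
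$$

satisfies (15).

**The ambiguity.** By (15), $\operatorname{div}(p^eV)=\operatorname{div}(e^{H_e}p^0V)=0$. So the time-$\tau$ map $\mathbf h$ of $V$ preserves every $p^e$. For small $\tau>0$, it differs from the identity, equals the identity outside a compact set, and satisfies $\sup\|J_{\mathbf h}-I\|<1$. Since $M\ge2$, a trivial map that equals the identity outside a compact set is the identity. Hence $\mathbf h$ is nontrivial.

**Its depth.** For $l=0,\dots,M$, put

$$
\mathbf k_l(\mathbf s)=(h_1(\mathbf s),\dots,h_l(\mathbf s),s_{l+1},\dots,s_M).
$$

Each $\mathbf k_l$ is the identity plus a contraction, so it is a diffeomorphism. The map $\mathbf k_l\circ\mathbf k_{l-1}^{-1}$ changes only coordinate $l$. It is therefore triangular in any order that puts $l$ last. Thus $\mathbf h=\mathbf k_M\in\mathcal F_M$.

If $M=2L$, take $\mathbf f=\mathbf k_L$ and $\hat{\mathbf f}=\mathbf k_L\circ\mathbf h^{-1}$. Both lie in $\mathcal F_L$, they generate the same distributions from the sources $p^e$, and $\hat{\mathbf f}^{-1}\circ\mathbf f=\mathbf h$.

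For $L=1$ they are SCMs with opposite orders on two variables. If their graphs were equal, both graphs would be empty and $\mathbf h$ would be trivial. ∎

### C.4 Proof of Theorem 3

For a rational point $\mathbf s^\circ$, let $\mathbf z^0$ be the Taylor series of $\mathbf f-\mathbf f(\mathbf s^\circ)$ at $\mathbf s^\circ$. Let $\mathbb F_0\subset\mathbb R$ be the countable field generated by its coefficients. Keep only the rational points whose coordinates avoid the finitely many exceptions in Proposition 2. These points are dense.

By Proposition 2, with probability one, the algebraic independence over $\mathbb F_0$ required by Proposition 1 holds at all of these points. This event does not depend on the competing model. For any competing $\hat{\mathbf f}\in\mathcal F_L$, the series of $\mathbf h=\hat{\mathbf f}^{-1}\circ\mathbf f$ is obtained from $\mathbf z^0$ by $L$ triangular steps and some linear steps. Proposition 1 with $M=L$ and Lemma 2 show that $\mathbf h$ is trivial.

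For $k=L-1$, take $\mathbf f$ to be the identity. Use perturbations of the first kind, where $\log(q^1/q^0)$ has a nondegenerate local maximum. For small $\varepsilon$, every realization has a strict local maximum. Theorem 2 with $M=L$ then gives the competing model $\hat{\mathbf f}=\mathbf h^{-1}$. ∎

### C.5 Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* The Jacobian of $\mathbf h=\hat{\mathbf f}^{-1}\circ\mathbf f\in\mathcal F_{2L}$ cancels in density ratios, so

$$
\sum_{m\in J}\gamma_m^e(s_m)=\sum_{a\in\hat J}\hat\gamma_a^e(h_a(\mathbf s)),\qquad e=1,\dots,2L+1.
$$

These are $M+1$ equations of the form (5), with $M=2L$ and $\theta=0$. As in Appendix C.2, the hypothesis of Proposition 1 holds at a dense set of points. Lemma 2 then applies to each $m\in J$. ∎

*Proof of Corollary 1.* In (a), let $J$ contain all nodes and use Theorem 1. In (b), use Theorem 4, noting that differential independence of four scores implies that of their three differences from the base score. In both cases, for each $j\in J$, a competing SCM has a source $\hat s_a=\psi(s_j)$, where both sides are viewed as functions of $\mathbf x$.

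We claim that $a=j$. Otherwise $\hat s_a$ depends on $x_j$, so $j$ is a parent of $a$ in the competing graph. Then $X_j$ is independent of $\hat S_a$, and hence of $S_j$. In the true model, however, $S_j$ is independent of $\mathbf X_{\mathrm{PA}_j}$, and $\partial F_j/\partial s$ has constant nonzero sign. Therefore

$$
\mathbb E[\arctan X_j\mid S_j=s]=\mathbb E\arctan F_j(\mathbf X_{\mathrm{PA}_j},s)
$$

is strictly monotone in $s$, which is a contradiction.

The parents of $j$ are the variables other than $x_j$ on which $s_j(\mathbf x)$ depends. So they agree in the two models, and $\hat F_j(\mathbf x_{\mathrm{PA}_j},\psi(s))=F_j(\mathbf x_{\mathrm{PA}_j},s)$.

In (a) this holds at every node. A factual observation then gives corresponding source values in the two models. Induction along the common causal order shows that they predict the same values under any intervention.

It remains to prove the converse in (b). Let an acyclic invertible SCM generate the base distribution and give each $j\in J$ its true parents. In either model, the conditional distribution function of $X_j$ given its parents equals the distribution function of source $j$ evaluated at that source, or one minus it. These expressions agree almost everywhere, and by continuity everywhere. Hence $\hat s_j$ is a smooth reparametrization of $s_j$.

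The observed density in environment $e$ is the base density times $\prod_{j\in J}(p_j^e/p_j^0)(s_j)$. It is therefore a product density in the coordinates $\hat{\mathbf s}$. So the competing mechanisms generate all four environments. ∎

## D On the genericity of sufficient variability

### D.1 Random perturbations

**Proposition 2.** *Let source $i$ be randomly perturbed. For every $s$ outside a fixed finite set and every countable field $\mathbb F_0\subset\mathbb R$, the numbers*

$$
(\log p_i^e)^{(n)}(s),\qquad 0\le e\le k,\quad n\ge1,
$$

*are almost surely algebraically independent over $\mathbb F_0$. In particular, the source almost surely satisfies the condition of Assumption 2.*

*Proof.* Fix $N$ and finitely many distinct points. By Hermite interpolation, the derivatives up to order $N$ of $e^{-s^2}P(s)$ at these points take arbitrary values as $P$ ranges over polynomials of a sufficiently large fixed degree. Condition on the $\xi_n$ beyond that degree. The derivatives of $Z$ at these points are then the image of a uniform vector under a surjective affine map, so they have a joint Lebesgue density.

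For a perturbation of the first kind, apply this to each $Z^e$ at $s$. For the second kind, apply it at the points $(s-\mu_e)/\sigma_e$, which are distinct for all but finitely many $s$. Normalizing constants do not affect derivatives of positive order.

Thus any finite subfamily of the stated numbers has a joint density. Each nonzero polynomial over $\mathbb F_0$ vanishes on it with probability zero, and there are countably many such polynomials. The last statement follows by taking $\mathbb F_0=\mathbb Q$ and letting $s$ range over the rationals outside the finite set. ∎

### D.2 A single differential equation

**Proposition 3.** *For all $d$ and $M$, there are an integer $N$ and a nonzero integer polynomial $P$ with the following property. Theorem 1 with $k=M$ remains true if Assumption 2 is replaced by the requirement that, for each source $i$, the function*

$$
s\longmapsto P\Big(\big((\log p_i^e)^{(n)}(s)\big)_{0\le e\le M,\ 1\le n\le N}\Big)
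$$

*vanishes on no nonempty open interval. If each $p_i^e$ is a mixture of $N+1$ Gaussians, this requirement holds for Lebesgue-almost all parameters.*

*Proof.* Treat the following as indeterminates:

- the coefficients of the $M$ triangular factors and $M+1$ linear factors of $\mathbf h$;
- the derivatives at zero of the $\ell_m^e$ and $\hat\ell_a^e$;
- an inverse of $\det J_{\mathbf h}(0)$.

Let $\mathcal R$ be the $\mathbb Q$-algebra they generate, subject to the relation defining that inverse and to the coefficientwise equations (5) with $\theta=1$.

Fix $a$ and $m\ne m'$, and put $\omega=\partial_m h_a(0)\,\partial_{m'}h_a(0)$. Consider the multiplicative set

$$
\Sigma=\Big\{\omega^n\prod_{i=1}^d P_i(\ell_i)\ :\ n\ge0,\ P_i\text{ nonzero integer polynomials}\Big\},
$$

where $P_i(\ell_i)$ is evaluated on the derivatives belonging to source $i$.

Suppose that $0\notin\Sigma$ in $\mathcal R$. Then some prime ideal avoids $\Sigma$. The fraction field of the quotient has characteristic zero. It carries a solution of (5) in which each source has algebraically independent coefficients and $\omega\ne0$. But Proposition 1 implies that $J_{\mathbf h}(0)$ is a scaled permutation matrix, so $\omega=0$. This contradiction shows that some element of $\Sigma$ is zero in $\mathcal R$.

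Let $P$ be the product of the polynomials $P_i$ obtained in this way, over all $i$ and all choices of $(a,m,m')$. At any real point where $P$ is nonzero for every source, each $\omega$ vanishes. There $J_{\mathbf h}$ is a scaled permutation matrix. Such points are dense under the stated requirement, and Lemma 2 shows that $\mathbf h$ is trivial.

For the last claim, mixtures with unit variances and distinct means $\mu_0,\dots,\mu_N$ have the form

$$
p(s)\propto e^{-s^2/2}\sum_{j=0}^N c_j\,e^{\mu_js},\qquad c_j>0.
$$

By the Vandermonde determinant, the derivatives of orders $0,\dots,N$ of the sum at zero fill an open set as $c$ varies. Hence the derivatives of orders $1,\dots,N$ of $\log p$ at zero also fill an open set.

The value of $P$ at $s=0$ is therefore a nonzero analytic function of the mixture parameters, whose domain is connected. It is nonzero for almost all parameters. For those parameters, the displayed function of $s$ is analytic and not identically zero, so it vanishes on no interval. ∎
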